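\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\psum}{\sideset{}{'}\sum}

\title{Sharp Information Bounds for Two-Step Pairwise Likelihood Estimation of Cross-Correlations in the Multivariate Gneiting Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In a simulation of the multivariate Gneiting-Mat\'ern model, Bourotte, Allard and Porcu found that weighted pairwise likelihood estimates cross-correlations with about thirty times the variance of maximum likelihood. We ask how much of such a loss can be removed by a better choice of weights. For two-step estimators, whose marginal parameters are known or are estimated from the separate variables, we bound the Godambe information over all non-negative weights at once. On large space-time lattices the bound is inversely proportional to the sum $S$, assumed finite, of the products of the two marginal correlation functions. For two variables with equal and known margins, it is attained by keeping the colocated pairs only: the optimal window is zero, and the best efficiency is exactly $1/S$. The proof rests on a new convolution inequality for this model. We also find the optimal weights on arbitrary networks of stations, for equal, known and rough margins under conditions on the temporal parameters. Joint estimation behaves differently. We give an example in which it exceeds the two-step bound by an arbitrarily large factor. Yet for two variables observed in a bounded region over a fixed period, no non-negative weights make it consistent, even for the sign of the correlation.

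\bigskip

\noindent{\bf Keywords} Composite likelihood; Convolution inequality; Godambe information; Multivariate Gaussian processes; Optimal weights; Space-time covariance.

\section{Introduction}

Space-time data sets with several variables are often too large for maximum likelihood. A common substitute is the weighted pairwise likelihood (WPL), a sum of bivariate log-likelihoods with non-negative weights. The weights are usually equal to one inside a window of space-time lags and to zero outside, and the window is tuned numerically.

\citet{Bourotte2016} used WPL to fit their multivariate Gneiting-Mat\'ern model. Their Table 4 contains a striking contrast. For the three cross-correlation parameters, the variance of the WPL estimator is about thirty times that of maximum likelihood. For all but one of the twelve other parameters the ratio is below three. Their window was not chosen with the correlations in mind. It is thus natural to ask which weights are best for a cross-correlation, and how much is still lost when they are used.

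\medskip

We first fix the model. Let $\alpha>0$, $0<a\le 1$, $0\le b\le 1$, $\tau>0$ and $\tau\ge bd/2$, and put
\[
g(u)=1+\alpha|u|^{2a},\qquad T(u)=g(u)^{-\tau}.
\]
Given $0<\lambda\le2$ and positive probability densities $m_1,\dots,m_p$ on $(0,\infty)$, define
\begin{equation}\label{eq:model}
\varphi_{ij}(z)=\int_0^\infty e^{-\xi z^{\lambda/2}}\{m_i(\xi)m_j(\xi)\}^{1/2}{\rm d}\xi,\qquad
K_{ij}(h,u)=T(u)\,\varphi_{ij}\!\left(\frac{\|h\|^2}{g(u)^{b}}\right).
\end{equation}
We observe a centered Gaussian field $(Z_1,\dots,Z_p)$ on $\R^d\times\Z$ with covariance $C_{ij}=\sigma_i\sigma_j\beta_{ij}K_{ij}$, where $[\beta_{ij}]$ is a non-singular correlation matrix. This is the extension of the class of \citet{Gneiting2002} built by \citet{Bourotte2016}. Gamma densities give their Gneiting-Cauchy model. Inverse gamma densities with $\lambda=2$ give their Gneiting-Mat\'ern model, in which $K_{ij}(\cdot,0)$ is proportional to the Mat\'ern correlation with smoothness $\nu_{ij}=(\nu_i+\nu_j)/2$ and squared scale $r_{ij}^2=(r_i^2+r_j^2)/2$.

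The parameter of interest is $\beta=\beta_{12}$. We write $K_i=K_{ii}$, $\varphi_i=\varphi_{ii}$ and $K=K_{12}$. Three properties of the model will be used throughout. Each $\varphi_{ij}$ is completely monotone, that is, a positive mixture of decreasing exponentials. The matrix function $[K_{ij}]$ is itself a covariance. Finally $0<K\le(K_1K_2)^{1/2}$, by the Cauchy-Schwarz inequality. We say that the margins are \emph{equal} if $m_1=m_2$, so that $K_1=K_2=K$.

\medskip

The choice of weights has a long history. \citet{Lindsay1988} described the best linear combination of component scores, whose coefficients may be negative. \citet{Joe2009} compared weighting schemes, and \citet{Huang2021} compute sparse combinations numerically. For random fields, the evidence in favor of short windows comes mostly from numerical evaluation and simulation \citep{Bevilacqua2012,Bevilacqua2015,Caamano2024}. \citet{Bevilacqua2016} studied pairwise likelihoods for multivariate fields, including a version that keeps all variables at both sites of a pair.

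The closest theoretical work that we know is \citet{Bachoc2019}. For a single Ornstein-Uhlenbeck process on an interval, they use the Markov property to show that WPL for the microergodic parameter can be inconsistent, and that adjacent pairs are optimal when it is consistent. They also prove inconsistency for a variance under more general covariances, for particular weights and designs. We know of no earlier determination of the optimal non-negative weights, or of the best attainable efficiency, for a cross-correlation or for a non-separable space-time model.

\medskip

This article provides such a determination for two-step estimators with equal and known margins, together with upper bounds that hold for arbitrary margins. Section 2 states the convolution inequality on which the lattice result depends. Section 3 gives the information bounds and the optimal weights, on lattices and on networks. Section 4 treats joint estimation, and Section 5 discusses what remains open. All proofs are in the Appendix.

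\section{A convolution inequality for the Gneiting class}

Let $L\subset\R^d$ be a lattice of full rank with cell volume $|L|$. Put $\Lambda=L\times\Z$ and
\[
S=\sum_{z\in\Lambda}K_1(z)K_2(z).
\]
This is the classical variance inflation factor of the sample correlation between two independent processes \citep{Bartlett1935,Clifford1989}.

\begin{theorem}\label{th:conv}
For every model (\ref{eq:model}) and every lattice with $S<\infty$,
\begin{equation}\label{eq:conv}
\sum_{z\in\Lambda}K_1(z)K_2(z+k)\ \ge\ S\,K(k),\qquad k\in\Lambda.
\end{equation}
\end{theorem}

With equal margins, the theorem says that the normalized self-convolution of a Gneiting correlation dominates that correlation at every lag. For a scale mixture of Gaussian functions this follows by summing the pointwise inequality $K(k+z)+K(k-z)\ge2K(k)K(z)$; see \citet{Regev2017} for inequalities of this kind. In the Gneiting class the pointwise inequality can fail. An example is $d=2$, $b=\tau=1$, $\alpha=1/2$, $k=((2,0),1)$ and $z=((0,2),1)$, with $a$ close to $0$ and $\varphi_1(t)$ close to $e^{-t}$. Our proof therefore matches the terms at different time lags with one another.

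The proof also shows that
\begin{equation}\label{eq:Slow}
S\ \ge\ \frac1{|L|}\int_{\R^d}\varphi_1(\|h\|^2)\varphi_2(\|h\|^2)\,{\rm d}h\ \sum_{u\in\Z}g(u)^{-2\tau+bd/2},
\end{equation}
and that in the Gneiting-Mat\'ern model $S$ is finite if and only if $a(4\tau-bd)>1$.

\section{Optimal weights}

All variables are observed on a finite set $X\subset\R^d\times\Z$ of $N$ points, and $\mathbf Z_i$ is the vector of observations of $Z_i$. Without loss of generality the true $\sigma_i$ equal one. The pair $\{Z_1(x),Z_2(y)\}$ receives a deterministic weight $w_{xy}\ge0$, and these weights are not all zero. They may depend on $X$ and on the true parameters, and need not be functions of the lag. With $c_{xy}=\beta K(x-y)$, the pairwise score for $\beta$ is
\[
U_0=\sum_{x,y\in X}w_{xy}K(x-y)\,
\frac{(1+c_{xy}^2)Z_1(x)Z_2(y)-c_{xy}\{Z_1(x)^2+Z_2(y)^2\}+c_{xy}(1-c_{xy}^2)}{(1-c_{xy}^2)^2}.
\]
Let $M_{xy}\ge0$ be the coefficient of $Z_1(x)Z_2(y)$. The sensitivity $-E(\partial U_0/\partial\beta)$ equals
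\[
\langle M,K\rangle=\sum_{x,y}M_{xy}K(x-y).
\]

A \emph{two-step estimator} solves $U_0=0$ after the marginal parameters have been fixed. Each of them is either known or obtained in a first step. The first step solves an unbiased, square integrable estimating equation $V=\sum_iV_i(\mathbf Z_i)=0$ that does not involve the $\beta_{ij}$ and has invertible sensitivity matrix. Sample variances, and full or pairwise likelihoods of the separate variables, are examples. The sensitivity matrix of $(U_0,V)$ is block triangular. Hence the Godambe information for $\beta$, by which we mean the reciprocal of its sandwich variance, is
\begin{equation}\label{eq:G}
\G=\frac{\langle M,K\rangle^2}{\Var(U)},\qquad U=\mathbf Z_1^\top M\mathbf Z_2+\sum_{i=1}^pU_i(\mathbf Z_i),
\end{equation}
where $U$ is $U_0$ minus a linear function of $V$. When $\beta=0$, formula (\ref{eq:G}) also holds if all parameters are estimated jointly by WPL, provided the sensitivity matrix is invertible. Indeed the entries of that matrix linking $\beta$ to the other parameters then vanish.

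Let $\G^*(X)$ be the supremum of $\G$ over all weights and all first steps. With $[P_{ij}]=[\beta_{ij}]^{-1}$, put
\[
J=P_{11}P_{22}+P_{12}^2,\qquad\text{so that}\quad J=\frac{1+\beta^2}{(1-\beta^2)^2}\quad\text{when }p=2.
\]
For $p=2$ with equal and known margins, the Fisher information of the full likelihood is $NJ$.

\subsection{Lattices}

A \emph{box} is a subset of $\Lambda$ obtained by restricting time, and each coordinate in a fixed basis of $L$, to an interval. Limits over boxes are taken as all sides tend to infinity. The \emph{zero window} is the choice $w_{xy}=1$ for $x=y$ and $w_{xy}=0$ otherwise.

\begin{theorem}\label{th:lattice}
Suppose that $S<\infty$ and that $X$ is a box.
\begin{enumerate}
\item[(a)] For every model (\ref{eq:model}) and every $\beta$,
\[
\limsup\ \G^*(X)/N\ \le\ J/S.
\]
\item[(b)] Let $p=2$, with equal and known margins. Then the zero window satisfies $\G/N\to J/S$, so that the best asymptotic efficiency is exactly $1/S$. Any fixed, finitely supported weight function $w_{xy}=w(x-y)$ that is positive at some non-zero lag satisfies $\limsup\G/N<J/S$.
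\item[(c)] In the Gneiting-Mat\'ern model with known, possibly unequal, margins and $L=\epsilon\Z^d$, the best asymptotic efficiency of WPL is $O(\epsilon^d)$ as $\epsilon\to0$. Here efficiency is the ratio of $\G$ to the Fisher information for $\beta$, all other parameters being known.
\end{enumerate}
\end{theorem}

Pairs at non-zero lags are informative about $\beta$, yet in case (b) no positive weight on them is small enough to be useful. The sign constraint is responsible for the whole loss. For instance, when $p=2$ and $\beta=0$ the full score is a bilinear form in $\mathbf Z_1$ and $\mathbf Z_2$, and hence a pairwise score with signed weights.

The bound remains accurate for moderately unequal margins. For $p=2$ and $\beta=0$, the zero window gives $\G/N\to K(0)^2/S$. The factor $K(0)^2$ lies between $0.89$ and $0.98$ for the three pairs of margins simulated by \citet{Bourotte2016}.

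To see the size of the loss, give two variables the first of those margins: $d=2$, $\nu=0.7$, $1/r=250$ km, $\alpha=0.9$, $a=0.5$, $b=0.8$ and $\tau=1$. The integral in (\ref{eq:Slow}) is $4\pi\nu^2/\{(2\nu+1)r^2\}$, which exceeds $160\,000$ km$^2$, and the series exceeds $11$. On a large square grid with mesh $200$ km we get $S>44$. The best weights then have an efficiency below $2.3\%$.

\subsection{Networks of stations}

Let $D_0\subset\R^d$ be any finite set of stations, with diameter $\Delta$, and let $X=D_0\times\{1,\dots,n\}$. Define
\[
\Gamma(h)=\sum_{u\in\Z}K_1(h,u)K_2(h,u),\qquad
S_0=\min_\pi\sum_{s,s'\in D_0}\pi_s\pi_{s'}\Gamma(s-s'),
\]
where the minimum is over probability vectors on $D_0$. Call the margins \emph{rough} if $\lambda\le1$, or if they are Mat\'ern with $\nu_1,\nu_2\le1/2$.

\begin{theorem}\label{th:network}
Suppose that $4a\tau>1$, so that $\sum_uT(u)^2<\infty$.
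\begin{enumerate}
\item[(a)] For every model (\ref{eq:model}), every $n$ and any number of stations,
\[
\G^*(X)\ \le\ \frac{nJ\sum_uT(u)^2}{\{\varphi_1(\Delta^2)\varphi_2(\Delta^2)\}^2}.
\]
\item[(b)] If the margins are rough and $\alpha\ge4^a-2$, then $\limsup_{n\to\infty}\G^*(X)/n\le J/S_0$. If moreover $p=2$ and the margins are equal and known, this limit is attained. It suffices to give each colocated pair at station $s$ the minimizing weight $\pi_s$, and every other pair the weight zero.
\end{enumerate}
\end{theorem}

The condition on $\alpha$ is void when $a\le1/2$. By (a), adding stations to a region cannot raise the pairwise information per day above a fixed level. With equal and known margins, the Fisher information per day is proportional to the number of stations.

\medskip

Larger marginal likelihoods bring only a bounded gain.

\begin{proposition}\label{prop:block}
Let $p=2$, with equal and known margins, and let $X$ be arbitrary. Consider a non-negative combination of the log-likelihoods of $\{Z_i(x):i=1,2,\ x\in B\}$ over sets $B\subset X$ of at most $m$ points. Its Godambe information for $\beta$ is at most $m^2\G^*(X)$.
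\end{proposition}

In the setting of Theorem \ref{th:lattice}(b), a likelihood built on pairs of sites, as in \citet{Bevilacqua2016}, thus has asymptotic efficiency at most $4/S$.

\section{Joint estimation}

One might expect that estimating the margins jointly with $\beta$ can do no better than knowing them. Composite likelihoods can violate this principle \citep{Henmi2004,Xu2016}. Here the violation can be arbitrarily large, which shows that Theorem \ref{th:lattice} does not extend to joint estimation when $\beta\ne0$.

\begin{theorem}\label{th:joint}
Consider the Gneiting-Mat\'ern model with $p=2$, $\beta\ne0$, $r_1\ne r_2$, a common smoothness $\nu<1-d/4$, and known $\alpha,a,b,\tau$ with $a(4\tau-bd)>1$. On boxes of $\epsilon\Z^d\times\Z$, estimate $(\sigma_1,\sigma_2,r_1,r_2,\nu,\beta)$ jointly by WPL, with unit weights on all pairs of observations made on the same day at distance at most $\epsilon$, and zero weights elsewhere. There is $c>0$ such that, for all small $\epsilon$, the Godambe information for $\beta$ satisfies $\liminf\G/N\ge c$.
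\end{theorem}

With known margins, by contrast, all weights give $\limsup\G/N=O(\epsilon^d)$. The proof shows that the smoothness parameter absorbs the error in the empirical colocated covariance, and leaves $\beta$ to be fitted from increments. A similar compensation, of a variance by a range, appears in \citet{Bachoc2019}.

This gain concerns large domains. On a bounded domain there is an obstruction that applies to joint and two-step estimators alike.

\begin{theorem}\label{th:sign}
Consider the Gneiting-Mat\'ern or Gneiting-Cauchy model with $p=2$ and $\beta\ne0$, and let $D\subset\R^d$ be compact. There is $c>0$, depending only on $D$ and on the true parameters, such that for every $n$ the following holds with probability at least $c^n$. For all finite $X\subset D\times\{1,\dots,n\}$, all non-negative weights $w_{xy}$ not all zero, and all values of the other parameters, the pairwise log-likelihood is strictly larger at $-\beta'$ than at $\beta'$ whenever $\beta'\beta>0$.
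\end{theorem}

On this event no maximizer over $\beta'\in(-1,1)$ has the correct sign. For fixed $n$, WPL is therefore inconsistent however dense the stations are, even with weights chosen from the data. The data themselves are not at fault. With equal and known margins, whitening both variables yields $N$ independent pairs with correlation $\beta$.

\section{Discussion}

For a two-step estimator, the poor performance of WPL on cross-correlations cannot be repaired by tuning the window. In the cases that we solved exactly, the best choice is to use no lagged cross pair at all. This suggests giving the cross pairs a window of their own, since the ranges and the smoothness do require non-zero lags. By Proposition \ref{prop:block}, with equal and known margins a gain of more than a bounded factor requires growing blocks or negative weights, such as those implicit in conditional likelihoods.

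\medskip

Our results have limits. Theorems \ref{th:lattice} to \ref{th:joint} concern the Godambe information, the usual criterion for choosing weights, and we have not proved central limit theorems. The simulation that motivated this work used joint estimation with non-zero correlations, so our bounds do not apply literally to it. For unequal margins, and for smooth margins on irregular networks, we obtained upper bounds but not the exact optimum. It would also be useful to know which parameterizations allow the gain found in Theorem \ref{th:joint}.

\section*{Appendix}

We begin with elementary facts on the temporal function.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(i)] $g(u+w)+g(u-w)\le2g(u)g(w)$ for all real $u,w$.
\item[(ii)] For real $u,v$, the ratio $q=g(v)/g(v+u)$ satisfies $q+q^{-1}-1\le g(u)$.
\item[(iii)] If $g(u+v)\le g(u)g(v)$ holds for some $u,v>0$, it continues to hold when $u$ or $v$ is increased.
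\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concavity and subadditivity of $t^a$ give
\[
\tfrac12(|u+w|^{2a}+|u-w|^{2a})\le(u^2+w^2)^a\le|u|^{2a}+|w|^{2a}.
\]
(ii) This is a form of Peetre's inequality. Put $x=\alpha^{1/2}|v|^a$ and $y=\alpha^{1/2}|v+u|^a$. Since $(x+y)^2\le(1+x^2)(1+y^2)$,
\[
q+q^{-1}-2=\frac{(x^2-y^2)^2}{(1+x^2)(1+y^2)}\le(x-y)^2\le\alpha|u|^{2a}.
\]
(iii) With $x=1/u$ and $y=1/v$, the inequality reads $(x+y)^{2a}-x^{2a}-y^{2a}\le\alpha$. The left side is non-positive if $a\le1/2$, and is increasing in $x$ and $y$ otherwise.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:conv}}

For $x,x'\ge1$ put
\[
f_i(s,x)=\varphi_i(\|s\|^2x^{-b}),\qquad \Theta(x,x')=\sum_{s\in L}f_1(s,x)f_2(s,x'),\qquad \vartheta(x)=\Theta(x,x).
\]
Then $S=\sum_uB(u)$, where $B(u)=T(u)^2\vartheta(g(u))$ is even. The function $\vartheta$ is non-decreasing. With $L^*$ the dual lattice, Poisson's formula gives, for $\xi>0$,
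\[
y^{-d/2}\sum_{s\in L}e^{-\xi\|s\|^2/y}=\frac{(\pi/\xi)^{d/2}}{|L|}\sum_{\ell\in L^*}e^{-\pi^2y\|\ell\|^2/\xi}.
\]
Integrate this against the mixing measure of $\varphi_1\varphi_2$, which has no atom at $0$ because $S<\infty$. It follows that $x^{-bd/2}\vartheta(x)$ is non-increasing, and the term $\ell=0$ gives (\ref{eq:Slow}). These two facts also give the finiteness criterion in the Mat\'ern case. Since $\tau\ge bd/2$,
\begin{equation}\label{eq:theta1}
\vartheta(x')\ge\min(1,x'/x)^\tau\,\vartheta(x).
\end{equation}
Let $H$ denote the harmonic mean. The function $t\mapsto\varphi_i(\|s\|^2t^b)$ is completely monotone, hence log-convex, so $f_i(s,x)f_i(s,x')\ge f_i(s,H(x,x'))^2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:theta2}
\Theta(x,x')\Theta(x',x)\ge\vartheta(H(x,x'))^2,\qquad \vartheta(x)\vartheta(x')\ge\vartheta(H(x,x'))^2.
\end{equation}

\emph{Step 1: summation over space.} Write $k=(h,v)$, where by symmetry $v\ge0$. For $\xi,\xi'\ge0$, the standard symmetrization $s\mapsto-s$ gives
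\[
\sum_{s\in L}e^{-\xi\|s\|^2-\xi'\|s+h\|^2}
=e^{-\xi'\|h\|^2}\sum_{s\in L}e^{-(\xi+\xi')\|s\|^2}\cosh(2\xi's^\top h)
\ge e^{-\xi'\|h\|^2}\sum_{s\in L}e^{-(\xi+\xi')\|s\|^2}.
\]
The substitution $s\mapsto-s-h$ shows that the same bound holds with $e^{-\xi\|h\|^2}$ in front. Let $\Sigma(u)=\sum_sK_1(s,u)K_2(s+h,u+v)$. Integrating the two bounds against the mixing measures of $\varphi_1$ and $\varphi_2$, we obtain
\begin{align*}
\Sigma(u)&\ge T(u)K_2(h,u+v)\,\Theta(g(u),g(u+v)),\\
\Sigma(-v-u)&\ge T(u)K_1(h,u+v)\,\Theta(g(u+v),g(u)).
\end{align*}
The arithmetic-geometric mean inequality, (\ref{eq:theta2}) and $K^2\le K_1K_2$ now yield
\[
\Sigma(u)+\Sigma(-v-u)\ge2\,T(u)K(h,u+v)\,\vartheta\{H(g(u),g(u+v))\}.
\]
A primed sum will run over the integers of a real interval, with any term at an endpoint halved. The left side of (\ref{eq:conv}) is the primed sum of $\Sigma(u)+\Sigma(-v-u)$ over $u\ge-v/2$, and $S$ is twice the primed sum of $B(u)$ over $u\ge0$. Moreover, $K(h,\cdot)$ is a positive mixture of the functions
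\[
F(u)=T(u)\exp\{-c\,g(u)^{-b}\},\qquad c\ge0.
\]
It is therefore enough to prove, for each $c\ge0$, that
\begin{equation}\label{eq:goal}
\psum_{u\ge-v/2}A(u)\ \ge\ \psum_{u\ge0}B(u),\qquad
A(u)=T(u)\frac{F(u+v)}{F(v)}\,\vartheta\{H(g(u),g(u+v))\}.
\end{equation}

\emph{Step 2: a termwise criterion.} Put $q=g(v)/g(v+u)$ and $\zeta=cb/\{\tau g(v)^b\}$. Since $q^b\le1+b(q-1)$,
\[
\frac{F(u+v)}{F(v)}=q^\tau\exp\{c\,g(v)^{-b}(1-q^b)\}\ge\{q\,e^{\zeta(1-q)}\}^\tau.
\]
For $u\ge-v/2$ we have $g(u+v)\ge g(u)$, so the harmonic mean in $A(u)$ is at least $g(u)$. Hence, for such $u$,
\begin{equation}\label{eq:crit}
g(u)\,q\ge e^{\zeta(q-1)}\quad\Longrightarrow\quad A(u)\ge B(u).
\end{equation}
If $v=0$, then $g(u)q=1$ and $q\le1$, and (\ref{eq:goal}) follows. From now on $v\ge1$.

\emph{Step 3: the case $\zeta\ge1$.} Let $u\ge0$, so that $q\le1$. By Lemma \ref{lem:g}(ii), $g(u)q\ge z$ with $z=1-q+q^2$. As $z\ge q$,
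\[
\log z\ge1-1/z=-q(1-q)/z\ge q-1\ge\zeta(q-1).
\]
Thus $A(u)\ge B(u)$ for all $u\ge0$, which gives (\ref{eq:goal}).

\emph{Step 4: the case $\zeta<1$, short lags.} Let $-v/2\le u\le0$ and $t=q-1\ge0$. We show that $g(u)q\ge e^t$. Put $x=\alpha^{1/2}|u|^a$ and $y=\alpha^{1/2}(v+u)^a$. Then $x\le y$ and $\alpha^{1/2}v^a\le x+y$, so
\[
t\le\frac{2xy+x^2}{1+y^2}\le\frac{3xy}{1+y^2}.
\]
If $x\le1$, then $t\le3/2$, and Lemma \ref{lem:g}(ii) gives $g(u)q\ge1+t+t^2\ge e^t$. The last inequality holds because $(e^t-1-t)/t^2$ is increasing and is less than $1$ at $t=3/2$. If $x>1$, then $y/(1+y^2)\le x/(1+x^2)$, so that $t\le3\{1-1/g(u)\}$. Hence
\[
g(u)q\ge\frac{1+t}{1-t/3}\ge e^t,
\]
since the logarithm of the fraction vanishes at $0$ and has derivative $1/(1+t)+1/(3-t)\ge1$ on $[0,3)$. By (\ref{eq:crit}),
\begin{equation}\label{eq:short}
A(u)\ge B(u)=B(-u),\qquad -v/2\le u\le0.
\end{equation}

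\emph{Step 5: the case $\zeta<1$, long lags.} In view of (\ref{eq:short}), it remains to show that
\begin{equation}\label{eq:long}
\psum_{u\ge0}A(u)\ \ge\ \psum_{u\ge v/2}B(u).
\end{equation}
Let $j=\lfloor v/2\rfloor$ and $j'=\lceil v/2\rceil$. Suppose first that $g(v)<g(j)g(j')$, which forces $j\ge1$. By Lemma \ref{lem:g}(iii), $g(u+v)\le g(u)g(v)$ for all $u\ge v/2$. For these $u$ we have $g(u)q\ge1$ and $q\le1$, so $A(u)\ge B(u)$, and (\ref{eq:long}) follows.

Suppose now that $g(j)g(j')\le g(v)$, and fix an integer $u\ge j'$. For $w\in\{j,j'\}$, let $\bar g_w$ and $\tilde g_w$ be the arithmetic and geometric means of $g(u-w)$ and $g(u+w)$. By Lemma \ref{lem:g}(i), $\tilde g_w\le g(u)g(w)$. Lemma \ref{lem:g}(ii), applied to $g(u-w)/g(u+w)$, gives
\[
4(\bar g_w/\tilde g_w)^2\le3+g(2w)\le4g(w),
\]
and in particular $\bar g_w/\tilde g_w\le g(w)$. Let $H_4$ be the harmonic mean of the four numbers $g(u\pm j)$, $g(u\pm j')$. Then
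\begin{equation}\label{eq:means}
\tilde g_j\tilde g_{j'}\le g(u)^2g(v),\qquad
\frac{\tilde g_j\tilde g_{j'}}{H_4}=\frac12\left(\tilde g_{j'}\frac{\bar g_j}{\tilde g_j}+\tilde g_j\frac{\bar g_{j'}}{\tilde g_{j'}}\right)\le g(u)g(v).
\end{equation}
Both $u+j$ and $u+j'$ are at least $v$, and $F(w)/F(v)\ge T(w)/T(v)$ for $w\ge v$. Using (\ref{eq:theta2}), (\ref{eq:theta1}) and (\ref{eq:means}) in turn,
\begin{align*}
\frac{A(u-j)+A(u-j')}2&\ge\{A(u-j)A(u-j')\}^{1/2}
\ge\left\{\frac{g(v)}{\tilde g_j\tilde g_{j'}}\right\}^\tau\vartheta(H_4)\\
&\ge\left[\frac{g(v)\min\{1,H_4/g(u)\}}{\tilde g_j\tilde g_{j'}}\right]^\tau\vartheta(g(u))\ \ge\ B(u).
\end{align*}
Sum over $u\ge j'$, halving the first term when $v$ is even. For either parity the result is (\ref{eq:long}). \hfill$\square$

\bigskip

The next lemma turns a convolution inequality into a bound on the information. For a finitely supported array $M$ and a finitely supported measure $\mu$, put
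\[
\|M\|^2=\sum_{x,y,x',y'}M_{xy}M_{x'y'}K_1(x-x')K_2(y-y'),\qquad
\mathcal E(\mu)=\sum_{z,z'}\mu_z\mu_{z'}(K_1K_2)(z-z').
\]
The first expression is a non-negative definite quadratic form, and $\mathcal E(\mu)=\|{\rm diag}\,\mu\|^2$.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(i)] In (\ref{eq:G}), $\G\le J\langle M,K\rangle^2/\|M\|^2$.
\item[(ii)] Let $c>0$ and $0\le\ell\le\infty$. Suppose that $\sum_z\mu_zK_1(x-z)K_2(y-z)\ge cK(x-y)$ for all $x,y\in X$ with $\|x-y\|\le\ell$. Then
\[
\left\{\frac{\G^*(X)}J\right\}^{1/2}\le\frac{\mathcal E(\mu)^{1/2}}c+\Big\{\sum_{x,y\in X,\ \|x-y\|>\ell}K(x-y)^2\Big\}^{1/2}.
\]
\item[(iii)] For $p=2$ with equal and known margins, the weights $w={\rm diag}\,\mu$ on $X$ give $\G=J(\sum_x\mu_x)^2/\mathcal E(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $[K_{ij}]$ is a covariance, there are matrices $R_i$ with $R_iR_j^\top=[K_{ij}(x-y)]_{x,y\in X}$. We may thus write $\mathbf Z_i=R_iY_i$, where the $Y_i$ are jointly Gaussian with $\Cov(Y_i,Y_j)=\beta_{ij}I$. Put $\tilde Y_i=\sum_jP_{ij}Y_j$, so that
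\[
\Cov(\tilde Y_i,Y_j)=\delta_{ij}I,\qquad \Cov(\tilde Y_i,\tilde Y_j)=P_{ij}I.
\]
Let $Q=R_1^\top MR_2$ and $W=\tilde Y_1^\top Q\tilde Y_2$, and note that $\tr(QQ^\top)=\|M\|^2$.

The vector $\tilde Y_1$ is independent of $(Y_j)_{j\ne1}$, and $\tilde Y_2-(P_{12}/P_{11})\tilde Y_1$ is a function of $(Y_j)_{j\ne1}$. The conditional mean of $W$ given $(Y_j)_{j\ne1}$ is therefore constant. The same holds given $(Y_j)_{j\ne2}$. Hence $W$ is uncorrelated with every $U_i(\mathbf Z_i)$, and the formula for Gaussian fourth moments gives
\[
\Cov(U,W)=\|M\|^2,\qquad \Var(W)=P_{11}P_{22}\tr(QQ^\top)+P_{12}^2\tr(Q^2)\le J\|M\|^2.
\]
By the Cauchy-Schwarz inequality, $\Var(U)\ge\|M\|^2/J$.

(ii) Split $M=M'+M''$ according to whether $\|x-y\|\le\ell$ or not. All terms of $\|M\|^2$ are non-negative, so $\|M'\|\le\|M\|$ and $\sum(M''_{xy})^2\le\|M\|^2$. By hypothesis, $c\langle M',K\rangle$ is at most the inner product of $M'$ and ${\rm diag}\,\mu$ for our quadratic form, hence at most $\|M\|\mathcal E(\mu)^{1/2}$. Bound $\langle M'',K\rangle$ by the ordinary Cauchy-Schwarz inequality, and apply (i).

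(iii) The score of a colocated pair is a centered quadratic form with variance and sensitivity $J$. Since $C_{ij}=\beta_{ij}K$, the scores at $x$ and $y$ have covariance $JK(x-y)^2$.
\end{proof}

We also need an estimate of the kind used for generalized quadratic variations \citep{Istas1997}. Let $\nabla$ be the difference operator with step $\epsilon$ along one spatial axis.

\begin{lemma}\label{lem:incr}
Consider the Gneiting-Mat\'ern model with $4a\tau>1$. Let $l>\max(\nu_1,\nu_2)+d/4$ be an integer, and put $W_i=\epsilon^{-\nu_i}\nabla^lZ_i$. There are $c,c'>0$ such that, for $i,j\in\{1,2\}$ and $0<\epsilon\le1$,
\[
\sum_{z\in\epsilon\Z^d\times\Z}\Cov\{W_i(0),W_j(z)\}^2\le c',\qquad E\{W_i(0)W_j(0)\}=\beta_{ij}e_{ij},
\]
where $e_{ij}\ge c$ does not depend on $\beta$.
\end{lemma}

\begin{proof}
Take the first axis. By the spectral representation of the Mat\'ern function, the covariance at $z=(\epsilon s,u)$ equals
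\[
\beta_{ij}c_{ij}T(u)g(u)^{bd/2}\int_{\R^d}e^{{\rm i}\omega^\top s}\,|2\sin(\omega_1/2)|^{2l}\{\epsilon^2r_{ij}^2+g(u)^b\|\omega\|^2\}^{-\nu_{ij}-d/2}\,{\rm d}\omega,
\]
with constants $c_{ij}>0$. At $z=0$ the integral decreases with $\epsilon$, which gives the second claim. The spectral density in this formula is bounded by a constant times $T(u)\min(1,\|\omega\|)^{2l}\|\omega\|^{-2\nu_{ij}-d}$. Its $2\pi$-periodization is thus $O\{T(u)(1+\|\omega\|^{2l-2\nu_{ij}-d})\}$ on $[-\pi,\pi]^d$, which is square integrable because $l>\nu_{ij}+d/4$. Apply Parseval's identity and sum over $u$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:lattice}}

(a) Let $0<\delta<1$. Since $K^2\le K_1K_2$, we can choose $\ell<\infty$ with $\sum_{\|k\|>\ell}K(k)^2\le\delta^2$. By Theorem \ref{th:conv} there is a finite set $\Lambda_0\subset\Lambda$ such that
\[
\sum_{z\in\Lambda_0}K_1(z)K_2(z+k)\ge(1-\delta)SK(k),\qquad k\in\Lambda,\ \|k\|\le\ell.
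\]
Apply Lemma \ref{lem:info}(ii) with $c=(1-\delta)S$ and the counting measure on $X+\Lambda_0$. Its energy satisfies $\mathcal E(\mu)\le|X+\Lambda_0|\,S=\{1+o(1)\}NS$. Therefore
\[
\limsup\{\G^*(X)/(NJ)\}^{1/2}\le(1-\delta)^{-1}S^{-1/2}+\delta,
\]
and we let $\delta\to0$.

(b) By Lemma \ref{lem:info}(iii), the zero window has $\G=JN^2/\sum_{x,y\in X}K(x-y)^2\sim NJ/S$. For a finitely supported weight function, write $M_{xy}=\chi(x-y)$ with $\chi\ge0$. Then $\langle M,K\rangle/N\to\sum_k\chi(k)K(k)$ and $\|M\|^2/N\to\|\chi*K\|_2^2$, with convolution and norm taken on $\Lambda$. By Theorem \ref{th:conv},
\[
S\sum_k\chi(k)K(k)\le\sum_k\chi(k)(K*K)(k)=\sum_z(\chi*K)(z)K(z)\le S^{1/2}\|\chi*K\|_2.
\]
By Lemma \ref{lem:info}(i), $\limsup\G/N=J/S$ requires equality throughout, and so $\chi*K=cK$ for some constant $c$. The trigonometric polynomial $\hat\chi-c$ then vanishes wherever the square integrable function $\hat K$ does not. That set has positive measure, so $\hat\chi\equiv c$ and $\chi$ is supported at the origin.

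(c) Take $l$ as in Lemma \ref{lem:incr}, and sum $W_1(x)W_2(x)$ over the $\{1-o(1)\}N$ points where it is observed. The variance of this sum is at most $2c'N$, and the derivative of its mean in $\beta$ is at least $\{c-o(1)\}N$. By the Cram\'er-Rao inequality, the Fisher information per point has lower limit at least $c^2/(2c')$, for all $\epsilon\le1$. On the other hand $J/S=O(\epsilon^d)$ by (\ref{eq:Slow}). \hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th:network}}

(a) Fix $s_0\in D_0$ and let $\mu$ be the counting measure on $\{s_0\}\times\{1,\dots,n\}$, so that $\mathcal E(\mu)\le n\sum_uT(u)^2$. For $x=(s,t)$ and $y=(s',t')$, the single term $z=(s_0,t)$ gives
\[
K_1(x-z)K_2(y-z)\ge\varphi_1(\Delta^2)\varphi_2(\Delta^2)T(t-t')\ge\varphi_1(\Delta^2)\varphi_2(\Delta^2)K(x-y).
\]
Apply Lemma \ref{lem:info}(ii) with $\ell=\infty$.

(b) For rough margins $\rho_i(t)=\varphi_i(t^2)$ is completely monotone. This is clear from (\ref{eq:model}) when $\lambda\le1$, and is classical for the Mat\'ern function with $\nu\le1/2$ \citep{Miller2001}. Being log-convex with $\rho_i(0)=1$, it satisfies $\rho_i(t+t')\ge\rho_i(t)\rho_i(t')$. The condition on $\alpha$ says that $g(2)\le g(1)^2$, so by Lemma \ref{lem:g}(iii), $T(u+v)\ge T(u)T(v)$ for integers $u,v\ge0$. As $\rho_i$ decreases and $g$ increases, we obtain
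\begin{equation}\label{eq:super}
K_i(h+h',u+v)\ge K_i(h,u)K_i(h',v),\qquad u,v\in\{0,1,2,\dots\}.
\end{equation}
Let $\pi$ be a minimizer. Moving it towards the point mass at $s$ shows that $\sum_{s'}\pi_{s'}\Gamma(s-s')\ge S_0$ for every $s\in D_0$.

Let $x=(s,0)$ and $y=(s',v)$ with $s,s'\in D_0$, and by time reversal assume $v\ge0$. For $z=(s'',t)$, inequality (\ref{eq:super}) gives $K_2(y-z)\ge K_2(y-x)K_2(x-z)$ if $t\le0$, and $K_1(x-z)\ge K_1(y-x)K_1(y-z)$ if $t\ge v$. Take the primed sums over these two ranges of $t$. Since $K_1K_2$ is even in time,
\[
\sum_{z=(s'',t)}\pi_{s''}K_1(x-z)K_2(y-z)\ge\frac{S_0}2\{K_2(y-x)+K_1(y-x)\}\ge S_0K(x-y).
\]
Given $\delta\in(0,1)$, choose $\ell<\infty$ so that the last sum in Lemma \ref{lem:info}(ii) is at most $\delta^2n$ for all $n$. Up to time shifts there are finitely many pairs with $\|x-y\|\le\ell$. Hence, for some $t_0$, the hypothesis of that lemma holds with $c=(1-\delta)S_0$ and with $\mu$ the product of $\pi$ and the counting measure on $\{1-t_0,\dots,n+t_0\}$. Since $\mathcal E(\mu)\le(n+2t_0)S_0$, the bound follows on letting $n\to\infty$ and then $\delta\to0$. Attainment follows from Lemma \ref{lem:info}(iii). \hfill$\square$

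\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:block}}

Let $\mathbf K_B=[K(x-y)]_{x,y\in B}$ and $Q=\sum_Bw_B\mathbf K_B^{-1}$, where $w_B$ is the weight of $B$ and each inverse is padded with zeros. The composite score is the centered version of $\tilde{\mathbf Z}_1^\top Q\tilde{\mathbf Z}_2$, with $\tilde{\mathbf Z}_i=\sum_jP_{ij}\mathbf Z_j$. Its variance is $J\,\tr\{(Q\mathbf K_X)^2\}$ and its sensitivity is $J\sum_Bw_B|B|$.

Choose one point $x$ in each $B$, and let $e_x$ be the corresponding coordinate vector. Since $e_x^\top\mathbf K_Be_x=1$, we have $\mathbf K_B^{-1}\succeq e_xe_x^\top$. Thus $Q\succeq{\rm diag}\,\mu\succeq0$ for a measure $\mu$ on $X$ of mass $\sum_Bw_B$, and so $\tr\{(Q\mathbf K_X)^2\}\ge\mathcal E(\mu)$. The information is therefore at most $m^2J(\sum_x\mu_x)^2/\mathcal E(\mu)$, and Lemma \ref{lem:info}(iii) concludes. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th:joint}}

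The laws of the retained pairs depend on the parameters only through the vector $\eta$ of the six numbers
\[
v_{ij}=C_{ij}(0,0),\qquad \gamma_{ij}=C_{ij}(0,0)-C_{ij}(\epsilon e_1,0),\qquad 1\le i\le j\le2.
\]
Let $\hat v_{ij}$ be the average of $Z_iZ_j$, and let $\hat\gamma_{ij}$ be the average of $\frac12\nabla Z_i\nabla Z_j$ over all points and axes.

\emph{Step 1: the sandwich matrix for $\eta$.} The score of a pair is an affine function of its two squares and its cross product, with coefficients that depend neither on its position nor on its orientation. So the pairwise score for $\eta$ equals $N\Omega(\hat\eta-\eta)$, for a matrix $\Omega$ independent of $N$, plus centered boundary terms. The latter have variance $o(N)$, because the $C_{ij}$ are square summable. Differentiating the mean shows that $\Omega$ is the limiting sensitivity per point. It is positive definite, since it is a sum of Fisher informations of pairs whose covariance matrices determine $\eta$ linearly. Hence $N$ times the sandwich matrix of $\eta$ tends to $\lim N\Cov(\hat\eta)$.

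By Lemma \ref{lem:incr} with $l=1$, and because $\sum_\Lambda K_i^2=O(\epsilon^{-d})$,
\begin{equation}\label{eq:vars}
\lim N\Var(\hat\gamma_{ij}/\gamma_{ij})=O(1),\qquad \lim N\Var(\hat v_{ij}/v_{ij})=O(\epsilon^{-d}).
\end{equation}

\emph{Step 2: change of parameters.} For $0<\nu<1$, the series of the Bessel function shows that one minus the Mat\'ern correlation at scaled distance $t$ equals $c_\nu t^{2\nu}e^{\varrho(t,\nu)}$. Here $c_\nu>0$ is smooth in $\nu$, and $\varrho$, $t\partial_t\varrho$ and $\partial_\nu\varrho$ are $O(t^{2-2\nu}|\log t|)$ as $t\to0$. Thus
\[
v_{ij}=\sigma_i\sigma_j\beta_{ij}(r_ir_j/r_{ij}^2)^\nu,\qquad
\gamma_{ij}=\sigma_i\sigma_j\beta_{ij}(r_ir_j)^\nu c_\nu\epsilon^{2\nu}e^{\varrho(\epsilon r_{ij},\nu)}.
\]
Put $\kappa=\nu\log(r_1/r_2)\ne0$, and use the parameters $(\log\sigma_1,\log\sigma_2,\log|\beta|,\kappa,\nu,\log r_1)$. Replace $\eta$ by the following coordinates, where $\simeq$ means that terms in $\varrho$ are omitted:
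\begin{align*}
y_1&=\log v_{11}=2\log\sigma_1,\qquad y_2=\log v_{22}=2\log\sigma_2,\\
y_3&=\log\{|\gamma_{12}|(\gamma_{11}\gamma_{22})^{-1/2}\}\simeq\log|\beta|,\\
y_4&=\tfrac12\log\{\gamma_{11}v_{22}/(\gamma_{22}v_{11})\}\simeq\kappa,\\
y_5&=\log\{|v_{12}|(v_{11}v_{22})^{-1/2}\}-y_3\simeq-\nu\log\cosh(\kappa/\nu),\\
y_6&=\log(\gamma_{11}/v_{11})\simeq2\nu\log r_1+\log c_\nu+2\nu\log\epsilon.
\end{align*}
The Jacobian of the right sides is lower triangular. Its diagonal is
\[
(2,\ 2,\ 1,\ 1,\ z\tanh z-\log\cosh z,\ 2\nu),\qquad z=\kappa/\nu,
\]
and the fifth entry is positive because $z\ne0$. Only one entry of the matrix depends on $\epsilon$, and it is $O(|\log\epsilon|)$. The inverse is therefore $O(|\log\epsilon|)$, and its third row is $(0,0,1,0,0,0)$.

The omitted terms change the Jacobian by $O(\epsilon^{2-2\nu}|\log\epsilon|)$. So for small $\epsilon$ the true Jacobian is invertible, and the third row of its inverse is $(0,0,1,0,0,0)+O(\epsilon^{2-2\nu}|\log\epsilon|^3)$. Sandwich matrices transform by the Jacobian, and $y_3$ involves only the $\gamma_{ij}$. By (\ref{eq:vars}),
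\[
\lim N/\G=O(1)+O(\epsilon^{4-4\nu-d}|\log\epsilon|^6),
\]
which is bounded since $\nu<1-d/4$. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th:sign}}

By symmetry assume $\beta>0$. Consider the event that $Z_1>0>Z_2$ throughout $D\times\{1,\dots,n\}$. Take any trial parameters with $\beta'>0$, and let $c'\in(0,1)$ be the resulting correlation of a cross pair. Replacing $\beta'$ by $-\beta'$ changes the log-likelihood of that pair by
\[
-\frac{2c'Z_1(x)Z_2(y)}{\sigma_1'\sigma_2'(1-c'^2)}>0,
\]
and does not affect pairs within one variable. It remains to bound the probability of the event.

In law, $Z_i=\beta^{1/2}V_i+(1-\beta)^{1/2}W_i$, where $(V_1,V_2)$, $W_1$ and $W_2$ are independent with covariances $[K_{ij}]$, $K_1$ and $K_2$. These fields have versions that are continuous in space, since their covariances are H\"older continuous. Inequalities for Gaussian vectors therefore extend to $D\times\{1,\dots,n\}$.

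Choose $A$ so that, on a single day, $|V_1|\le A$ and $|V_2|\le A$ on $D$ with probability at least $1/2$. Under a centered Gaussian law, symmetric convex events are positively correlated \citep{Royen2014}. Hence these bounds hold on all $n$ days with probability at least $2^{-n}$.

Fix $A'>A\{\beta/(1-\beta)\}^{1/2}$, and let $p_i$ be the probability that $W_i\ge A'$ on $D$ on a single day. For $s_0\in D$, the function $K_i(\cdot-s_0,0)$ belongs to the Cameron-Martin space and is bounded below on $D$ by a positive constant. Shifting by a large multiple of it preserves null sets, so $p_i>0$. Since $K_i\ge0$, the inequality of \citet{Slepian1962}, applied in comparison with independent days, shows that $W_i\ge A'$ on all $n$ days with probability at least $p_i^n$. The same holds for $-W_2$. The event thus has probability at least $(p_1p_2/2)^n$. \hfill$\square$

\end{document}
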